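\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{prop}{Proposition}
\def\Hw{\mathcal{H}_{1}}
\def\Ho{\mathcal{H}_{0}}
\def\Exp{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\D{\mathcal{D}}
\def\S{\mathbf{S}}
\def\s{\mathbf{s}}
\def\y{\mathbf{y}}
\def\w{\mathbf{w}}
\def\z{\mathbf{z}}
\def\r{\mathbf{r}}
\def\u{\mathbf{u}}
\def\g{\mathbf{g}}
\def\xib{\boldsymbol{\xi}}
\def\zetab{\boldsymbol{\zeta}}
\def\Vl{\underline{V}}
\def\Vu{\overline{V}}

\begin{document}
\title{Minimax efficiency of zero-bit watermarking for nearly flat hosts and for long Gaussian blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furon's framework rates a side-informed zero-bit watermarking scheme by its Pitman efficiency per element. We ask how much efficiency a keyed scheme on blocks of $p$ samples can guarantee against all attacks of power $\sigma^2$, including those which depend on the signal. For every host with a positive $C^1$ density, finite power and finite Fisher information, the answer is at most $1/(e\sigma^2)$, and it is equivalent to $c_p/\sigma^2$ as $\sigma\to0$. The constant equals $1/3$ for $p=1,2,3$. Beyond this, it is given by a Bessel function and tends to $1/e$. In the scalar case, the limit is attained by two triangle waves in quadrature, and the worst noise for a flat host is uniform. For a white Gaussian host of unit variance and any $0<\sigma<1$, the answer tends to $\max_{\ell\in\mathbb{N}}\ell(1-\sigma^2)^\ell$ as $p\to\infty$. This limit is attained by the JANIS scheme with a gain correction.
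\end{abstract}

\section{Introduction}
\PARstart{T}{he} `fundamental equation' of T.~Furon~\cite{Furon} gathers spread spectrum, JANIS~\cite{Janis} and a family of sinusoidal schemes as eigenfunctions of one differential operator. The eigenvalue is the efficiency per element in the absence of attack, and it can be arbitrarily large. The equation therefore offers a catalogue of schemes, but it does not choose among them. This article lets an adversary make the choice: what is the largest efficiency that survives \emph{every} attack of a given power?

\subsection{The practical side of the question}
A designer can bound the distortion that a pirate will tolerate, but cannot dictate its form. The robustness study of~\cite{Furon} deals with independent noise, possibly followed by a scaling. A pirate may also requantize the content, denoise it, or spend the whole distortion on a few samples. We look for schemes which come with one guarantee for all these cases, and for attacks proving that the guarantee cannot be raised.

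\subsection{The theoretical side of the question}
Games between an embedder and an attacker are well understood when the payoff is a capacity. P.~Moulin and J.~O'Sullivan~\cite{MOS}, and A.~Cohen and A.~Lapidoth~\cite{CL}, solve the Gaussian case. For detection and for very low rates, the results known to us restrict one of the players. P.~Moulin and A.~Ivanovi\'c~\cite{MI} study spread spectrum. R.~Tzschoppe \textit{et al.}~\cite{Tz}, and P.~Moulin and A.~Goteti~\cite{MG}, optimize an additive noise numerically against quantization based schemes. N.~Merhav and E.~Sabbag~\cite{MS} consider worst-case attacks, in terms of error exponents, for detectors with limited resources. P.~Comesa\~na \textit{et al.}~\cite{CMB} pursue this approach under Gaussian noise. Here the payoff is the efficiency of~\cite{Furon}, and neither the scheme nor the attack belongs to a prescribed family.

The flat-host case of our game meets a question of harmonic analysis. S.~Steinerberger~\cite{St} asks which averaging kernel with a prescribed moment makes the gradient of the average smallest. In one dimension, he proves that the box is a local minimizer among kernels supported on the same interval. Proposition~\ref{prop:noise} gives the global minimum over probability measures with a prescribed second moment, in every dimension. We do not know of an earlier proof.

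\subsection{Overview}
Assume that the host has a positive $C^1$ density, finite power, and finite Fisher information $J$ per sample. Let $\Vl$ be the efficiency that the designer can guarantee, and $\Vu\geq\Vl$ the level to which the attacker can hold every scheme. We prove that
\begin{equation}\label{eq:main}
\left(\sqrt{c_p}-\sigma\sqrt{J}\right)_+^2\leq\sigma^2\Vl\leq\sigma^2\Vu\leq\frac1e,
\qquad
\lim_{\sigma\to0}\sigma^2\Vl=\lim_{\sigma\to0}\sigma^2\Vu=c_p,
\end{equation}
with the constants of Table~\ref{tab:c}. A detector which knows the host has efficiency $1/\sigma^2$ under white Gaussian noise. For this criterion and weak attacks, blind detection thus loses a factor between $e$ and $3$. For white Gaussian hosts, Sect.~\ref{sec:janis} finds the limit of both values as $p\to\infty$ at every attack power.

\begin{table}[htbp]
\caption{The constant $c_p$ and the strategies behind it.}\label{tab:c}
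\centering
\begin{tabular}{|c|c|c|c|}
\hline
$p$ & $c_p$ & scheme & worst noise for a flat host\\
\hline\hline
$1$ & $1/3$ & triangle waves & uniform on an interval\\
$2$ & $1/3$ & triangle waves & projection of the noise for $p=3$\\
$3$ & $1/3$ & sinusoid & uniform on a sphere\\
$4$ & $\approx0.3386$ & sinusoid & uniform on a sphere\\
$5$ & $\approx0.3425$ & sinusoid & uniform on a sphere\\
$\to\infty$ & $\to1/e\approx0.3679$ & sinusoid & uniform on a sphere\\
\hline
\end{tabular}
\end{table}

\section{Model and notation}\label{sec:model}
\subsection{Embedding side}
The host $\s\in\mathbb{R}^p$ has a positive $C^1$ density $p_{\S}$. Its samples need not be independent. We write $\g=-\nabla p_{\S}/p_{\S}$, and we assume throughout that
\[
\sigma_x^2=\Exp\{\|\s\|^2\}/p<\infty,\qquad J=\Exp\{\|\g(\s)\|^2\}/p<\infty .
\]
The host is nearly flat at the scale of the attack when $\sigma^2J$ is small.

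The embedder and the detector share a random key $K$, independent of $\s$. The watermarked block is $\y=\s+\theta\w_K(\s)$, where $\w_K$ is locally Lipschitz and $\Exp\{\|\w_K(\s)\|^2\}\leq p$. As computed in~\cite{Furon}, the logarithmic derivative of the density of $\y$ at $\theta=0$ is
\[
\D\w_K=-\mathrm{div}(p_{\S}\w_K)/p_{\S}=\g^T\w_K-\mathrm{div}\,\w_K .
\]
We require $\Exp\{(\D\w_K(\s))^2\}<\infty$.

\subsection{Attack side}
An attack is any Markov kernel from $\y$ to a received block $\r\in\mathbb{R}^p$. The attacker knows the scheme and $p_{\S}$, but not the value of $K$. As in the fixed DNR (document to noise ratio) model of~\cite{Furon}, the attack acts under both hypotheses $\Ho:\theta=0$ and $\Hw:\theta>0$. Unless otherwise stated, expectations are taken at $\theta=0$, where $(\s,\r)$ is independent of $K$. With $\z=\r-\s$, the attack is admissible if
\[
\Exp\{\|\z\|^2\}\leq p\sigma^2 .
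\]

\subsection{Detection side}
The detector compares a measurable function $t_K(\r)$ with a threshold. Differentiating its expectation under the integral sign gives the slope $\Exp\{t_K(\r)\D\w_K(\s)\}$. This expression needs no smoothness of the attack, and we use it to define the efficiency per element:
\begin{equation}\label{eq:eta}
\eta=\frac{\left(\Exp\{t_K(\r)\,\D\w_K(\s)\}\right)_+^2}{p\,\Var\{t_K(\r)\}} .
\end{equation}
We set $\eta=0$ if the variance is zero or infinite. The two values of the game are
\[
\Vl=\sup_{\mathrm{schemes}}\ \inf_{\mathrm{attacks}}\eta\ \leq\ \Vu=\inf_{\mathrm{attacks}}\ \sup_{\mathrm{schemes}}\eta .
\]

\section{Schemes which resist every attack}\label{sec:schemes}
Take two $2\pi$-periodic Lipschitz functions $a$ and $b$, with zero mean and unit mean square, and a frequency $\omega>0$. The key consists of a direction $\u$ and a phase $\varphi$, independent and uniform on the unit sphere and on $[0,2\pi)$. Such randomizations are customary in quantization based watermarking~\cite{MG}. Set
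\begin{equation}\label{eq:periodic}
t_K(\r)=a(\omega\u^T\r+\varphi),\qquad \w_K(\s)=\sqrt p\,\u\,b(\omega\u^T\s+\varphi).
\end{equation}
The power constraint holds, and $t_K(\r)$ is centered with unit variance for each $\r$. Define
\[
F(x)=\Exp_\varphi\{a(\varphi+x)b(\varphi)\},\qquad \kappa(\z)=\omega\,\Exp_{\u}\{F'(\omega\u^T\z)\}.
\]
We have $\D\w_K=\sqrt p\,(\u^T\g\,b-\omega b')$ and $\Exp_\varphi\{a(\varphi+x)b'(\varphi)\}=-F'(x)$. Averaging over the phase first gives
\begin{equation}\label{eq:slope}
p^{-1/2}\,\Exp\{t_K(\r)\D\w_K(\s)\}=\Exp\{\kappa(\z)\}+\Exp\{\u^T\g(\s)\,F(\omega\u^T\z)\}.
\end{equation}
Since $|F|\leq1$ and $\Exp\{(\u^T\g)^2\}=J$, the last term is at least $-\sqrt J$. It vanishes if $\z$ is independent of $\s$, because $\Exp\{\g\}=\mathbf{0}$ (see (\ref{eq:ibp}) below). It remains to place $\kappa$ above a parabola.

\subsection{Blocks of one or two samples}
Take two triangle waves in quadrature:
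\begin{equation}\label{eq:triangle}
a(x)=\sqrt3\left(1-\frac{2|x|}{\pi}\right)\ \mbox{ for }|x|\leq\pi,\qquad b(x)=a(x+\pi/2),\qquad\omega=\frac{\pi}{2\sqrt3\,\sigma}.
\end{equation}
From $a(x)=8\sqrt3\,\pi^{-2}\sum_{k\ \mathrm{odd}}k^{-2}\cos kx$, we get
\begin{equation}\label{eq:series}
F'(x)=\sum_{k=1,3,5,\dots}\frac{96}{\pi^4k^4}\,(-1)^{(k-1)/2}\,k\cos kx .
\end{equation}
This is the Fourier series of the quadratic Euler spline. It equals $12\pi^{-3}(\pi^2/4-x^2)$ on $[-\pi/2,\pi/2]$, and $F'(x+\pi)=-F'(x)$. It is a $C^1$ function whose second derivative alternates between $-24\pi^{-3}$ and $+24\pi^{-3}$. Taylor's formula at $0$ then gives
\[
F'(x)\geq12\pi^{-3}(\pi^2/4-x^2)\qquad\forall x\in\mathbb{R},
\]
with equality only for $|x|\leq\pi/2$. Put $c_1=c_2=1/3$. As $\Exp_{\u}\{(\u^T\z)^2\}=\|\z\|^2/p$, we obtain
\begin{equation}\label{eq:parabola}
\kappa(\z)\geq\frac{\sqrt{c_p}}{2\sigma}\left(3-\frac{\|\z\|^2}{p\sigma^2}\right)\qquad\forall\z\in\mathbb{R}^p .
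\end{equation}

\subsection{Blocks of three samples or more}
Let $\mathsf{J}_\nu$ be the Bessel function of the first kind, and
\[
\Omega_p(x)=\Exp_{\u}\{\cos(xu_1)\}=\Gamma(p/2)(2/x)^{p/2-1}\mathsf{J}_{p/2-1}(x).
\]
Denote by $x_p$ the first positive critical point of $x\Omega_p(x)$. Appendix~\ref{app:bessel} proves, for $p\geq3$ and all $x\geq0$,
\begin{eqnarray}
|x\Omega_p(x)|&\leq&x_p\Omega_p(x_p),\label{eq:B1}\\
\Omega_p(x)&\geq&\tfrac12\,\Omega_p(x_p)\left(3-x^2/x_p^2\right),\label{eq:B2}
\end{eqnarray}
with equality in (\ref{eq:B2}) only at $x_p$. We define
\begin{equation}\label{eq:cp}
c_p=\frac{x_p^2\,\Omega_p(x_p)^2}{p}=\max_{x\geq0}\frac{x^2\,\Omega_p(x)^2}{p}\qquad(p\geq3).
\end{equation}
Note that $x\Omega_3(x)=\sin x$, so that $c_3=1/3$. The scheme is an element of Furon's sinusoidal family:
\begin{equation}\label{eq:sinus}
a(x)=\sqrt2\cos x,\qquad b(x)=-\sqrt2\sin x,\qquad\omega=\frac{x_p}{\sigma\sqrt p}.
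\end{equation}
Here $F'(x)=\cos x$ and $\kappa(\z)=\omega\Omega_p(\omega\|\z\|)$. Hence (\ref{eq:B2}) is exactly (\ref{eq:parabola}).

\subsection{Synthesis}
For an admissible attack, (\ref{eq:parabola}) gives $\Exp\{\kappa(\z)\}\geq\sqrt{c_p}/\sigma$. Inserting this in (\ref{eq:slope}) proves our first result.
\begin{prop}\label{prop:scheme}
Use the scheme (\ref{eq:triangle}) if $p\leq2$, and (\ref{eq:sinus}) if $p\geq3$. For any host of Sect.~\ref{sec:model} and any admissible attack, $\eta\geq(\sqrt{c_p}/\sigma-\sqrt J)_+^2$. If the attack adds an independent noise, then $\eta\geq c_p/\sigma^2$.
\end{prop}

\section{Attacks which limit every scheme}
Let $H^1$ be the space of functions $h$ which, together with their weak gradient, are square integrable for $p_{\S}$. For $h\in H^1$, and $\w$ locally Lipschitz with $\w$ and $\D\w$ square integrable,
\begin{equation}\label{eq:ibp}
\Exp\{h\,\D\w\}=\Exp\{\w^T\nabla h\}.
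\end{equation}
Indeed, this is an integration by parts when $h$ has compact support. The general case follows with cut-offs which increase to $1$ and whose gradients tend uniformly to $0$. In particular, $\Exp\{\D\w\}=0$.

Given an attack and a function $t$, put $h(\s)=\Exp\{t(\r)|\s\}$. Suppose that, whenever $\Exp\{t(\r)^2\}<\infty$,
\begin{equation}\label{eq:crit}
h\in H^1\quad\mbox{and}\quad\Exp\{\|\nabla h(\s)\|^2\}\leq M\,\Exp\{t(\r)^2\}.
\end{equation}
Apply this, for each key, to $t_K$ minus the overall mean of $t_K(\r)$. Then (\ref{eq:ibp}) and the Cauchy--Schwarz inequality show that $\eta\leq M$ for all schemes.

\subsection{An attack built on the fundamental equation}
The fundamental equation reads $Lt=\lambda t$, with $Lt=\g^T\nabla t-\nabla^2t$. We take for $L$ the nonnegative self-adjoint operator of the Dirichlet form $\Exp\{\|\nabla h\|^2\}$ on $H^1$. The operator $e^{-TL}$ is a Markov kernel preserving $p_{\S}$: it runs the Langevin diffusion of the host for a time $T$~\cite{BGL}. Random walks among plausible contents and diffusion models are known tools for watermark removal~\cite{Sand,Zhao}. In the present framework, the effect of this diffusion can be computed exactly.

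If $\sigma\geq\sigma_x$, the attack $\r=\mathbf{0}$ is admissible and $\Vu=0$. Otherwise, define $\gamma\in(0,1)$ and $T$ by
\[
\gamma^2=1-\sigma^2/\sigma_x^2=e^{-2T/\sigma_x^2}.
\]
The attacker passes the block through $e^{-TL}$, obtains $\s'$, and outputs $\r=\gamma\s'$.

To bound the distortion, add the spectral measures of the $p$ coordinate functions and divide by $p\sigma_x^2$. This gives a probability measure $\nu$. Its mean is $1/\sigma_x^2$, since each coordinate has a unit gradient. By Jensen's inequality,
\[
\Exp\{\s^T\s'\}=p\sigma_x^2\int e^{-T\lambda}d\nu(\lambda)\geq p\sigma_x^2\gamma .
\]
Thus $\Exp\{\|\r-\s\|^2\}\leq p\sigma_x^2(1-\gamma^2)=p\sigma^2$. Moreover, $h=e^{-TL}[t(\gamma\,\cdot)]$, and the spectral theorem gives (\ref{eq:crit}) with $M=\sup_{\lambda\in\mathrm{spec}\,L}\lambda e^{-2T\lambda}$. As $2T\geq\sigma^2$, we have proved:
\begin{prop}\label{prop:diffusion}
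For any host of Sect.~\ref{sec:model}, any $p$ and any $0<\sigma<\sigma_x$,
\[
\Vu\leq\sup_{\lambda\in\mathrm{spec}\,L}\ \lambda\left(1-\frac{\sigma^2}{\sigma_x^2}\right)^{\lambda\sigma_x^2}\leq\frac{1}{e\sigma^2}.
\]
\end{prop}

For a white Gaussian host, this attack is the scaled additive Gaussian channel of~\cite{Furon}, up to the final gain.

\subsection{The worst noise for a flat host}
On short blocks, the attacker can do better. Suppose first that $p_{\S}$ is replaced by the Lebesgue measure and that $\z$ is an independent noise with characteristic function $\phi$. By Plancherel's theorem, the best constant in (\ref{eq:crit}) is
\[
M(\z)=\sup_{\xib\in\mathbb{R}^p}\|\xib\|^2|\phi(\xib)|^2 .
\]
For $p\geq3$, let $\z^\star$ be uniform on the sphere of radius $\sigma\sqrt p$. Then $M(\z^\star)=c_p/\sigma^2$ by (\ref{eq:cp}). For $p\leq2$, let $\z^\star$ consist of the first $p$ coordinates of the three-dimensional $\z^\star$. Then $M(\z^\star)=1/(3\sigma^2)$. For $p=1$, this noise is uniform on $[-\sqrt3\sigma,\sqrt3\sigma]$, which is the error of a uniform quantizer with subtractive dither.

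No admissible noise has a smaller $M$. For the schemes of Proposition~\ref{prop:scheme}, $\Exp\{\kappa(\z)\}$ is an average of terms $\pm\|\xib\|\,\mathrm{Re}\,\phi(\xib)$. This is clear for (\ref{eq:sinus}). For (\ref{eq:triangle}), it follows from (\ref{eq:series}), where the weights $96/(\pi k)^4$ sum to one. Therefore
\begin{equation}\label{eq:chain}
\sqrt{M(\z)}\geq\Exp\{\kappa(\z)\}\geq\sqrt{c_p}/\sigma .
\end{equation}

Suppose now that both inequalities are equalities.
\begin{itemize}
\item If $p=1$, equality in (\ref{eq:parabola}) forces $|z|\leq\alpha=\sqrt3\sigma$. The function $\xi\phi(\xi)$ is then entire of exponential type at most $\alpha$. It is bounded by $1/\alpha$ on $\mathbb{R}$, and its derivative at $0$ is $1$. This is the equality case of Bernstein's inequality $|f'(0)|\leq\alpha\sup|f|$, which occurs only for combinations of $e^{\pm i\alpha\xi}$~\cite{Ach}. Hence $\xi\phi(\xi)=\sin(\alpha\xi)/\alpha$.
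\item If $p\geq3$, equality forces $\|\z\|=\sigma\sqrt p$, and $\phi$ is constant on the sphere $\|\xib\|=\omega$. By the Funk--Hecke formula, the harmonic component of degree $k$ of $\phi$ on this sphere is that of the law of $\z$, times a nonzero multiple of $\mathsf{J}_{k+p/2-1}(x_p)$. This factor does not vanish: $x_p$ precedes the first positive zero of $\mathsf{J}_{p/2-1}$, and this zero increases with the order~\cite{Watson}. So the law of $\z$ has no component of degree $k\geq1$.
\end{itemize}

\begin{prop}\label{prop:noise}
Every random vector of $\mathbb{R}^p$ with $\Exp\{\|\z\|^2\}\leq p\sigma^2$ satisfies $\sup_{\xib}\|\xib\|^2|\phi(\xib)|^2\geq c_p/\sigma^2$. The law of $\z^\star$ gives equality. It is the only such law if $p=1$ or $p\geq3$.
\end{prop}

Dropping one coordinate of $\z^\star$ shows that $c_p\leq c_{p+1}$. Gaussian noise shows that $c_p\leq1/e$. Finally, $c_p\geq\Omega_p(\sqrt p)^2$ for $p\geq3$, and this tends to $1/e$ because $\sqrt p\,u_1$ is asymptotically standard normal. Hence $c_p\to1/e$.

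\subsection{Synthesis}
A real host is not flat in its tails, and an embedder could concentrate its power there. The attacker answers by adding $\z^\star$ on a large compact set and switching smoothly to a stronger Gaussian noise outside. Appendix~\ref{app:local} shows that such attacks satisfy (\ref{eq:crit}) with $\sigma^2M$ arbitrarily close to $c_p$ when $\sigma$ is small. With Proposition~\ref{prop:scheme}, this completes the proof of (\ref{eq:main}).
\begin{prop}\label{prop:value}
For a fixed $p$ and a fixed host of Sect.~\ref{sec:model}, both $\sigma^2\Vl$ and $\sigma^2\Vu$ tend to $c_p$ as $\sigma\to0$. Along any sequence of such hosts and of attack powers with $p\to\infty$ and $\sigma^2J\to0$, both tend to $1/e$.
\end{prop}

\section{About JANIS and Gaussian hosts}\label{sec:janis}
Let $\s\sim\mathcal{N}(\mathbf{0},\mathbf{I}_p)$, $0<\sigma<1$ and $\gamma^2=1-\sigma^2$. The attack is no longer assumed weak. The spectrum of $L$ is $\mathbb{N}$, so Proposition~\ref{prop:diffusion} gives
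\[
\Vu\leq V_\infty=\max_{\ell\in\mathbb{N}}\ \ell\gamma^{2\ell}.
\]
The maximum is reached at $\ell=\lfloor1/\sigma^2\rfloor$. We fix this order, take $p\geq\ell$, and build a scheme which nearly guarantees $V_\infty$.

\subsection{A gain correction}
The key consists of $N=\lfloor p/\ell\rfloor$ disjoint sets $I_j$ of $\ell$ indices, chosen uniformly, and of independent uniform signs $\epsilon_j$. The JANIS polynomial~\cite{Janis} is
\[
P_K(\s)=N^{-1/2}\sum_{j=1}^N\epsilon_j\prod_{i\in I_j}s_i .
\]
It satisfies $LP_K=\ell P_K$ and $\Exp\{\|\nabla P_K\|^2\}=\ell$. We keep the usual embedder, and we make the detector homogeneous of degree one:
\begin{equation}\label{eq:janis}
\w_K=\sqrt{p/\ell}\;\nabla P_K,\qquad t_K(\r)=v\,P_K(\hat\r),\qquad v=\|\r\|/\sqrt p,\quad\hat\r=\r/v .
\end{equation}
If $\r=\mathbf{0}$, we set $\hat\r=\mathbf{0}$. The correction prevents the attacker from inflating the variance with rare outputs of very large norm.

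Let $e_\ell(q_1,\dots,q_p)$ be the mean of $\prod_{i\in I}q_i$ over all sets $I$ of size $\ell$. Maclaurin's inequality gives $|e_\ell(q)|\leq(\sum_i|q_i|/p)^\ell$. We have $\D\w_K=\sqrt{p\ell}\,P_K$. Averaging over the key, with $q_i=s_i\hat r_i$, yields
\begin{equation}\label{eq:moments}
\Exp\{t_K\D\w_K\}=\sqrt{p\ell}\;\Exp\{v\,e_\ell(q)\},\qquad
\Var\{t_K\}=\Exp\{v^2e_\ell(\hat r_1^2,\dots,\hat r_p^2)\}\leq\bar v^2,
\end{equation}
where $\bar v^2=\Exp\{v^2\}<\infty$.

\subsection{Efficiency under an arbitrary attack}
Put $x=\sum_iq_i/p$. The distortion constraint reads $2\Exp\{vx\}\geq\gamma^2+\bar v^2$. Hence $\bar v>0$ and
\begin{equation}\label{eq:vx}
\Exp\{vx\}\geq\gamma\bar v .
\end{equation}
For the order $1$, we have $e_1(q)=x$, and (\ref{eq:moments}) gives $\eta\geq\gamma^2$ for every $p$.

Let $\ell\geq2$ and $\beta=\|\s\|/\sqrt p$. Then $\sum_i|q_i|/p\leq\beta$ and $\sum_iq_i^2/p\leq\max_is_i^2$. The number $x^\ell$ is the mean of a product of $\ell$ terms $q_i$ drawn with replacement, and $e_\ell(q)$ is this mean conditioned on distinct indices. A union bound over the pairs of draws gives
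\[
|e_\ell(q)-x^\ell|\leq\frac1p\binom{\ell}{2}\left(\beta^\ell+\beta^{\ell-2}\max_is_i^2\right)=:\delta_1(\s).
\]

Next, we compare $X^\ell$ with its tangent $1+\ell(X-1)$ at the point $X=x/\gamma$. The tangent lies below when $\ell$ is even, or when $X\geq-1$. In the remaining case, $\ell\geq3$ is odd and $X<-1$, so the tangent is less than $-5$. Since $\gamma^{-\ell}\leq(1-1/\ell)^{-\ell/2}\leq2$, we have $X^\ell\geq-4$ whenever $\beta^\ell\leq2$. In all cases,
\[
x^\ell\geq\ell\gamma^{\ell-1}x-(\ell-1)\gamma^\ell-\delta_2(\s),\qquad\delta_2(\s)=\beta^\ell\,\mathbf{1}\{\beta^\ell>2\}.
\]
We multiply by $v$, and use (\ref{eq:vx}), $\Exp\{v\}\leq\bar v$ and the Cauchy--Schwarz inequality:
\[
\Exp\{v\,e_\ell(q)\}\geq\bar v\,(\gamma^\ell-\delta),\qquad\delta^2=\Exp\{(\delta_1+\delta_2)^2\}.
\]
Thus $\eta\geq\ell(\gamma^\ell-\delta)_+^2$, and $\delta$ does not depend on the attack. For a fixed $\ell$, the moments of $\beta$ are bounded, $\Pr\{\beta^\ell>2\}$ is exponentially small in $p$, and $\max_is_i^2$ has an $L^4$ norm of order $\log p$. Hence $\delta=O(p^{-1}\log p)$.

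The convergence can be made uniform in $\sigma$. Only finitely many orders occur for $\sigma\geq\sigma_0$. For $\sigma\leq\sigma_0$, (\ref{eq:main}) and $V_\infty\leq1/(e\sigma^2)$ give $\Vl/V_\infty\geq e(\sqrt{c_p}-\sigma_0)_+^2$. Letting $p\to\infty$ and then $\sigma_0\to0$, we reach the following conclusion.
\begin{prop}\label{prop:janis}
Let the host be white Gaussian with unit variance, and let $V_\infty=\max_{\ell\in\mathbb{N}}\ell(1-\sigma^2)^\ell$. Then $\Vl\leq\Vu\leq V_\infty$ for all $p$, and $\Vl/V_\infty\to1$ as $p\to\infty$, uniformly in $0<\sigma<1$. For a fixed $\sigma$, the scheme (\ref{eq:janis}) of order $\lfloor1/\sigma^2\rfloor$ guarantees $V_\infty-O(p^{-1}\log p)$ against every admissible attack. If $1/2\leq\sigma^2<1$, spread spectrum is exactly minimax for every $p$, and $\Vl=\Vu=1-\sigma^2$.
\end{prop}

\section{Consequences, extensions, and limitations}
\subsection{Pure solutions and mixtures}
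In~\cite{Furon}, the embedder follows the gradient of the detection function, and pure fundamental solutions are found more robust than mixtures on average over the strength of a Gaussian noise. For $p\geq3$, the scheme (\ref{eq:sinus}) agrees with both principles. In the scalar case, the worst-case criterion rejects both.

Let $p=1$ and $\alpha=\sqrt3\sigma$. Suppose that a scheme of the form (\ref{eq:periodic}) guarantees $1/\alpha^2$ against all admissible independent noises. The uniform noise gives
\[
\Exp\{\kappa(z^\star)\}=\frac{F(\omega\alpha)-F(-\omega\alpha)}{2\alpha}.
\]
As $|F|\leq1$, we need $F(\pm\omega\alpha)=\pm1$, that is, $b=a(\cdot+\omega\alpha)=-a(\cdot-\omega\alpha)$. So $F$ is a shifted autocorrelation of $a$. It is odd, it changes sign under a shift by $2\omega\alpha$, and $F'(\pm\omega\alpha)=0$.

Moreover, the uniform law minimizes $\Exp\{\kappa(z)\}$ among the laws with the same second moment. Perturbing its density by bounded functions orthogonal to $1$ and $z^2$ shows that $\kappa$ is affine in $z^2$ on $[-\alpha,\alpha]$. Hence $\kappa(z)=3(\alpha^2-z^2)/(2\alpha^3)$ there, which determines the autocorrelation of $a(\omega\,\cdot)$.
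\begin{prop}
For $p=1$, a scheme (\ref{eq:periodic}) which guarantees $1/(3\sigma^2)$ against all admissible independent noises has the power spectrum of the triangle wave (\ref{eq:triangle}). Its embedding function is, up to the sign $u$, its detection function shifted by a quarter of a period.
\end{prop}

Such a scheme mixes infinitely many sinusoids. The Fourier coefficients of $a$ and $b$ have equal moduli, so $b$ is not proportional to $a'$.

For comparison, let the attacker add $\pm\min(\sigma,z_0)$, where $z_0$ is the first positive zero of $\kappa$. A single sinusoid then keeps at most $\sigma^{-2}\max_{0\leq x\leq\pi/2}x^2\cos^2x\approx0.315/\sigma^2$. The Scalar Costa Scheme with step $\Delta$ and the quadratic detector of~\cite{Furon} has, for a flat host, the slope $\sqrt{60}\,\Delta^{-1}(1-6x+6x^2)$, with $x=|z|/\Delta\leq1$. Whatever its step, it keeps at most $\frac{20}{27}(3-2\sqrt2)/\sigma^2\approx0.127/\sigma^2$. The triangle waves gain more than $4$~dB over this scheme.

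\subsection{Extension to the power of the test}
The guarantee of Proposition~\ref{prop:scheme} carries over to error probabilities, even if the attack processes the whole content at once. Let the content consist of $N$ independent blocks with density $p_{\S}$, and put $n=Np$. Each block is marked with its own independent key and with $\theta=k/\sqrt n$. The detector decides $\Hw$ when $N^{-1/2}\sum_jt_{K_j}(\r_j)>\tau$. Denote by $\Phi$ the standard normal distribution function. Appendix~\ref{app:power} establishes:
\begin{prop}\label{prop:power}
Fix $p$, a host of Sect.~\ref{sec:model}, $\sigma$, $k>0$ and $\tau$, and use the scheme of Proposition~\ref{prop:scheme}. For any sequence of attacks on $\mathbb{R}^n$ which always satisfy $\|\r-\y\|^2\leq n\sigma^2$, the probability of false alarm tends to $\Phi(-\tau)$, and the power $P_p$ of the test satisfies
\[
\liminf_{n\to\infty}P_p\geq\Phi\left(k\left(\sqrt{c_p}/\sigma-\sqrt J\right)-\tau\right).
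\]
\end{prop}

\subsection{Limitations}
The efficiency is a first order quantity: $\theta$ tends to $0$ while the block length and the embedding function stay fixed. Our upper bounds concern this criterion only. They do not cover error exponents at a fixed watermark power, nor sparse schemes which move a few components by a fixed amount~\cite{Sparse}. The key is assumed unknown to the attacker, so leakage from its repeated use is ignored. Finally, at a fixed $p$ and a fixed $0<\sigma<\sigma_x$, we obtain the exact value only for white Gaussian hosts with $\sigma^2\geq\sigma_x^2/2$.

\section{Conclusion}
Once the attack is chosen by an adversary, the efficiency of zero-bit watermarking has a finite optimum. For weak attacks on smooth hosts, it is asymptotically $c_p/\sigma^2$ whatever the host. In this limit, blocks of two or three samples bring nothing, and a scalar triangle wave is within $0.43$~dB of the best scheme of any block length. For long white Gaussian blocks, the optimum is known at every attack power, and it selects the order of JANIS as the integer part of $\sigma_x^2/\sigma^2$.

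\appendices
\section{Two inequalities for $\Omega_p$}\label{app:bessel}
We write $\Omega=\Omega_p$ and use the classical identities~\cite{Watson}
\[
\Omega''+\frac{p-1}{x}\Omega'+\Omega=0,\qquad\Omega'(x)=-\frac xp\,\Omega_{p+2}(x),\qquad\Omega(x)=\prod_{k\geq1}\left(1-\frac{x^2}{j_k^2}\right),
\]
where $j_1<j_2<\cdots$ are the positive zeros of $\mathsf{J}_{p/2-1}$. Both proofs rely on Sonin's method of a monotone energy.

\subsection{Proof of (\ref{eq:B1})}
The function $f(x)=x\Omega(x)$ satisfies
\[
f''+\frac{p-3}{x}f'+Qf=0,\qquad Q(x)=1-\frac{p-3}{x^2}.
\]
By the product formula, $(\log f)''<0$ on $(0,j_1)$. Thus $x_p$ is the maximum point of $f$ on this interval, and $f''(x_p)<0$. The equation then gives $Q(x_p)>0$. As $p\geq3$, $Q$ is nondecreasing, and on $[x_p,\infty)$
\[
\left(f^2+\frac{f'^2}{Q}\right)'=-f'^2\left(\frac{2(p-3)}{xQ}+\frac{Q'}{Q^2}\right)\leq0 .
\]
Hence $f^2+f'^2/Q\leq f(x_p)^2$ there. This proves (\ref{eq:B1}). It also shows that $f'$ is bounded, so that $\xib\mapsto\xib\,\Omega(\|\xib\|)$ is Lipschitz.

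\subsection{Proof of (\ref{eq:B2})}
Let $j'$ be the first positive zero of $\Omega_{p+2}$. Since $\Omega'<0$ on $(0,j_1)$, we have $j'\geq j_1>x_p$. Also $\Omega$ decreases on $[0,j']$, so $\Omega(j')\leq0$.

The function $G(y)=\Omega(\sqrt y)$ has derivative $-\Omega_{p+2}(\sqrt y)/(2p)$. By the product formula for $\Omega_{p+2}$, it is strictly convex on $[0,j'^2]$. Because $x_p\Omega'(x_p)=-\Omega(x_p)$, the right side of (\ref{eq:B2}) is the tangent of $G$ at $x_p^2$. This settles the case $x\leq j'$.

The energy $\Omega^2+\Omega'^2$ is nonincreasing, and $\Omega'(j')=0$. So $\Omega(x)\geq\Omega(j')$ for $x\geq j'$, while the tangent keeps decreasing. The inequality is therefore strict on this range too.

\section{From a flat host to a smooth host}\label{app:local}
Fix $\epsilon>0$. Choose $\chi=\sin^2\psi$, with $\psi$ smooth and compactly supported, such that $\Exp\{1-\chi(\s)\}\leq\epsilon$. Then $\|\nabla\chi\|^2\leq C\chi(1-\chi)$. Here $C$ denotes constants independent of $\sigma$ and $t$, and all terms $o(1)$ are uniform in $t$.

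Let $\z_1$ be the noise $\z^\star$ of unit power, $\z_2\sim\mathcal{N}(\mathbf{0},3\mathbf{I}_p)$, and $\rho=\sigma/\sqrt{1+2\epsilon}$. The attacker adds $\rho\z_1$ with probability $\chi(\y)$, and $\rho\z_2$ otherwise. This attack is admissible. With $A_it(\y)=\Exp\{t(\y+\rho\z_i)\}$, we have $\Exp\{t(\r)^2\}=T_1+T_2$, where
\[
T_1=\int\chi p_{\S}\,A_1(t^2),\qquad T_2=\int(1-\chi)p_{\S}\,A_2(t^2).
\]
Assume this sum finite. Let $B$ be a closed ball containing the support of $\chi$ in its interior. Since $p_{\S}$ is continuous and positive, the density of $\r$ is bounded below on $B$, uniformly for small $\rho$. Thus
\begin{equation}\label{eq:onB}
\int_Bt^2\leq C(T_1+T_2).
\end{equation}
We now estimate the three terms of
\begin{equation}\label{eq:three}
\nabla h=\chi\nabla A_1t+(1-\chi)\nabla A_2t+(A_1t-A_2t)\nabla\chi .
\end{equation}

\subsection{The flat part}
The operator $\mathcal{M}=\rho\nabla A_1$ is the Fourier multiplier $i\,m(\rho\xib)$, where $m(\xib)=\xib\,\phi(\xib)$ and $\phi$ is the characteristic function of $\z_1$. Its norm on $L^2(\mathbb{R}^p)$ is $\sqrt{c_p}$, and $m$ is Lipschitz by Appendix~\ref{app:bessel}.

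The commutator of $\mathcal{M}$ with the multiplication by $e^{i\zetab^T\y}$ has norm $\sup_{\xib}\|m(\xib+\rho\zetab)-m(\xib)\|\leq C\rho\|\zetab\|$. By Fourier inversion, its commutator with a Schwartz function tends to $0$ in norm as $\rho\to0$. By uniform approximation, the same holds for the continuous, compactly supported function $\sqrt{\chi p_{\S}}$.

The noise $\z_1$ is bounded. For small $\rho$, we may therefore replace $t$ by $t\mathbf{1}_B$ when computing $A_1t$ near the support of $\chi$. This gives
\[
\rho^2\int\chi p_{\S}\|\nabla A_1t\|^2\leq c_p\int\chi p_{\S}\,t^2+o(1)\int_Bt^2\leq c_pT_1+o(1)\int_Bt^2 .
\]
The last step holds because $T_1=\int t^2A_1(\chi p_{\S})$, where $A_1(\chi p_{\S})$ is supported in $B$ and tends uniformly to $\chi p_{\S}$.

\subsection{The tails and the transition}
The function $A_2(t^2)$ is finite almost everywhere outside $B$. It is then finite everywhere, since the domain of a Laplace transform is convex. So $A_2t$ is smooth, and $\nabla A_2t(\y)=\Exp\{\z_2\,t(\y+\rho\z_2)\}/(3\rho)$. The Cauchy--Schwarz inequality in each direction gives $\rho^2\|\nabla A_2t\|^2\leq A_2(t^2)/3$. Since $c_p\geq1/3$,
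\[
\rho^2\int(1-\chi)p_{\S}\|\nabla A_2t\|^2\leq c_pT_2 .
\]
The bound on $\nabla\chi$ gives $\int p_{\S}(A_1t-A_2t)^2\|\nabla\chi\|^2\leq C(T_1+T_2)$.

The first two terms of (\ref{eq:three}) form a convex combination. By convexity and (\ref{eq:onB}), its mean square is at most $\rho^{-2}(c_p+o(1))(T_1+T_2)$. The third term is negligible in comparison. Hence (\ref{eq:crit}) holds with $\sigma^2M=(1+2\epsilon)c_p+o(1)$. As $\epsilon$ is arbitrary, $\limsup_{\sigma\to0}\sigma^2\Vu\leq c_p$.

\section{Power of the test}\label{app:power}
Under $\Ho$, $\r$ is independent of the keys. The statistic is a normalized sum of independent copies of $a(\varphi)$, so the false alarm probability tends to $\Phi(-\tau)$.

Under $\Hw$, put $\psi_j=\omega\u_j^T\s_j+\varphi_j$ modulo $2\pi$, and $\z_j=\r_j-\y_j$. The pairs $(\u_j,\psi_j)$ are uniform and independent of the host. We have $\y_j=\s_j+\theta\sqrt p\,\u_jb(\psi_j)$, and the statistic is
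\[
t=N^{-1/2}\sum_ja\left(\psi_j+\theta\sqrt p\,\omega\,b(\psi_j)+\omega\u_j^T\z_j\right).
\]
Let $\mathsf{P}$ be the law of $(\u,\psi,\y,\z)$. Let $\mathsf{P}'$ be the law obtained when $\y$ is drawn from the host distribution, independently of $(\u,\psi)$, and goes through the same attack. We keep the same expression for $t$.

Under $\mathsf{P}'$ and given $\z$, the terms of the sum are independent and bounded, with variance $1+O(\theta)$. Since $a'$ has bounded variation, $\Exp_\psi\{a(\psi+\varepsilon b(\psi)+x)\}=\varepsilon F'(x)+O(\varepsilon^2)$ uniformly in $x$. The conditional mean of $t$ is thus $kN^{-1}\sum_j\kappa(\z_j)+o(1)$. By (\ref{eq:parabola}), it is at least $k\sqrt{c_p}/\sigma-o(1)$. The Berry--Esseen theorem yields
\[
\limsup\mathsf{P}'\{t\leq\tau\}\leq\Phi\left(\tau-k\sqrt{c_p}/\sigma\right).
\]
The likelihood ratio $d\mathsf{P}/d\mathsf{P}'=\prod_jp_{\S}(\y_j-\theta\sqrt p\,\u_jb(\psi_j))/p_{\S}(\y_j)$ does not involve the attack. It comes from a $C^1$ family with constant Fisher information $pJ$ per block, which is differentiable in quadratic mean~\cite[Lemma~7.6]{vdV}. Its logarithm therefore tends in law, under $\mathsf{P}'$, to $\mathcal{N}(-k^2J/2,k^2J)$. By the asymptotic Neyman--Pearson bound~\cite[Ch.~15]{vdV}, events with $\limsup\mathsf{P}'\leq\Phi(x)$ have $\limsup\mathsf{P}\leq\Phi(x+k\sqrt J)$. Applied to $\{t\leq\tau\}$, this proves Proposition~\ref{prop:power}.

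\end{document}
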